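\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{{\mathcal{X}}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Linear Convergence of the Proximal Incremental Aggregated Gradient Method without Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known linear rates of the proximal incremental aggregated gradient (PIAG) method under quadratic growth require every component function to have a Lipschitz gradient, and they depend on the sum $L$ of the Lipschitz constants. We remove this requirement. The components need only be convex, and their sum need only satisfy a quadratic upper bound, with constant $\ell$, around the solutions. With growth constant $\beta$ and arbitrary delays up to $\tau$, the function values and the iterates converge linearly, with factor $1-1/((4\tau+1)(\ell/\beta+1))$. For smooth components $\ell\le L$, and the ratio $L/\ell$ can be arbitrarily large. A lower bound shows that, on this class, no deterministic first-order method with the same delays can improve the leading term of the iteration complexity by more than a factor of four. Without a regularizer, the two growth conditions are also necessary for uniform global linear convergence.
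\end{abstract}

\section{Introduction}
Regularized learning and distributed estimation lead to convex problems of the form
\begin{equation}\label{main}
\Min_{x\in\RR^d}\ \Phi(x)\triangleq F(x)+h(x),\qquad F(x)=\sum_{n=1}^N f_n(x),
\end{equation}
where the proximal map of $h$ is easy to evaluate. Forward-backward splitting (FBS) queries all $N$ components before each proximal step, which is slow when the components are numerous or are stored on different machines. The proximal incremental aggregated gradient (PIAG) method reuses old information instead. Given a step-size $\alpha>0$ and delays $\tau_k^n\ge0$, it computes
\begin{align}
g_k&=\sum_{n=1}^N g_k^n,\qquad g_k^n\in\partial f_n(x_{k-\tau_k^n}),\label{gk}\\
x_{k+1}&=\arg\min_x\Big\{h(x)+\langle g_k,x-x_k\rangle+\frac1{2\alpha}\|x-x_k\|^2\Big\}.\label{xk}
\end{align}
Here $x_0\in\dom h$, and $x_j=x_0$ for $j<0$. For differentiable components this is the usual PIAG method. Otherwise any choice of subgradients is allowed in \eqref{gk}.

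Zhang \cite{Zhang17} showed that, for the linear convergence of this method, strong convexity can be replaced by a quadratic lower bound anchored at the solution set. We show that smoothness can be relaxed in the same way: a quadratic upper bound anchored at the solution set is enough, and it is needed only for the sum $F$.

\subsection{Related work}
Suppose that $\nabla f_n$ is $L_n$-Lipschitz, put $L=\sum_nL_n$, and let $\tau$ bound the delays. Incremental aggregated gradients go back to \cite{Blatt07}. Linear rates under strong convexity were proved in \cite{Gurbuz17} for $h=0$ and in \cite{Vanli16a,Aytekin16,Vanli16b} for general $h$; see \cite{Zhu26} for a recent short analysis when $h=0$. Under quadratic growth with constant $\beta\le L$, Theorem 1 of \cite{Zhang17} gives the factor
\begin{equation}\label{old}
1-\frac{1}{(\tau+1)(\tau+2)L/\beta}.
\end{equation}
The best result we know under this condition is due to Feyzmahdavian and Johansson \cite[Section 4.1]{FJ23}. They use the step-size $1/(L(2\tau+1))$ and reach accuracy $\epsilon$ in $O((\tau+1)(L/\beta)\ln(1/\epsilon))$ iterations. Other extensions treat nonconvex problems \cite{Peng19}, inexact gradients \cite{Sun19} and delay-adaptive step-sizes \cite{Wu22}. All of these works assume Lipschitz gradients. The Bregman variant of the method in \cite{ZDGP21} assumes relative smoothness instead, again for each component, and its rate again depends on the sum of the component constants.

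For methods without delays, upper growth bounds have been studied as a substitute for smoothness in \cite{Grimmer19,GE21,GTD22}. Closest to us is the work of Goujaud, Taylor and Dieuleveut \cite{GTD22}. They determine the optimal sublinear rate for convex functions with a quadratic upper bound, and their Appendix G gives linear rates when quadratic growth is added. We therefore claim no novelty for linear convergence when $\tau=0$ and $h=0$. On a related nonconvex class, gradient descent is known to be optimal \cite{GE22}. Lower bounds for delayed methods on quadratics appear in \cite{ASS20}. The necessity of quadratic growth for the projected gradient method on smooth problems is proved in \cite{NNG19}.

\subsection{Main contribution}
Theorem \ref{thm:main} replaces the $N$ Lipschitz conditions of \cite{Zhang17,FJ23} by a single quadratic upper bound on $F$ around the solutions, with constant $\ell$, and proves the factor
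$$1-\frac1{(4\tau+1)(\ell/\beta+1)}.$$
Both growth bounds are needed only within an explicit distance of the solution set. The theorem thus applies to components that are nondifferentiable or grow faster than quadratically. It also improves the known complexity for smooth components, because $\ell$ can be much smaller than $L$.

Three further results complete the picture. Theorem \ref{thm:smooth} lowers $4\tau+1$ to $2\tau+1$ when $\ell$ is a Lipschitz constant of $\nabla F$. Theorem \ref{thm:lower} shows that the order of Theorem \ref{thm:main} is optimal among all deterministic first-order methods with delay $\tau$. Theorem \ref{thm:nec} shows that, for $h=0$, both growth conditions are necessary.

Without smoothness there is no descent lemma, and subgradients at nearby points may be far apart. So $g_k$ cannot be treated as a small perturbation of a current gradient. Our proof uses a convexity inequality, Lemma \ref{lem:path}, which bounds a sum of components evaluated at different points by values of $F$ alone.

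\section{Assumptions}
The first three assumptions involve no smoothness.
\begin{itemize}
\item[A1.] Every $f_n:\RR^d\to\RR$ is convex.
\item[A2.] The function $h:\RR^d\to(-\infty,\infty]$ is proper, closed and convex, and the set $\cX$ of minimizers of $\Phi$ is nonempty.
\item[A3.] There is an integer $\tau\ge0$ with $\tau_k^n\in\{0,\dots,\tau\}$ for all $k$ and $n$.
\end{itemize}
Write $\Phi^*$ for the optimal value and $d(x,\cX)$ for the Euclidean distance from $x$ to $\cX$. The two growth conditions refer to a radius $r\in(0,\infty]$.
\begin{itemize}
\item[A4.] (Lower growth.) There is $\beta>0$ such that
$$\Phi(x)-\Phi^*\ge\frac\beta2d^2(x,\cX)\qquad\text{whenever } d(x,\cX)\le r.$$
\item[A5.] (Upper growth.) There is $\ell>0$ such that, at every $z\in\cX$, the function $F$ is differentiable and
$$F(x)\le F(z)+\langle\nabla F(z),x-z\rangle+\frac\ell2\|x-z\|^2\qquad\text{whenever }\|x-z\|\le r.$$
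\end{itemize}

Under the hypotheses of \cite{Zhang17}, the gradient $\nabla F$ has a Lipschitz constant $L_F\le L$, and A1--A5 hold with $r=\infty$ and $\ell=L_F$. The present assumptions gain in three ways.

First, the constant is smaller. For least squares, $f_n(x)=\frac12(\langle a_n,x\rangle-b_n)^2$, we may take for $\ell$ the squared spectral norm of the data matrix, whereas $L$ is its squared Frobenius norm. Already here $L/\ell$ can be as large as $\min\{N,d\}$.

Second, $F$ may have kinks outside $\cX$. For instance, let $h=0$ and $f_n(x)=\frac12\|A_nx-b_n\|_1^2$, where the equations $A_nx=b_n$ have a common solution. Equivalence of norms gives A4 and A5 with $r=\infty$, although $F$ in general has points of nondifferentiability arbitrarily close to $\cX$.

Third, $r$ may be finite. If $\cX$ is bounded, then A5 holds for every finite $r$ whenever $F$ is twice continuously differentiable. This includes the Poisson regression loss $f_n(x)=e^{\langle a_n,x\rangle}-b_n\langle a_n,x\rangle$, whose gradient is not Lipschitz.

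\section{Main results}
We begin by removing the linear parts of the functions. Fix $\bar z\in\cX$. Since the $f_n$ are finite, the sum rule provides $p_n\in\partial f_n(\bar z)$ such that $p=\sum_np_n$ satisfies $-p\in\partial h(\bar z)$. Set
$$\varphi_n(x)=f_n(x)-f_n(\bar z)-\langle p_n,x-\bar z\rangle,\qquad
\psi(x)=h(x)-h(\bar z)+\langle p,x-\bar z\rangle,$$
and $\varphi=\sum_n\varphi_n$. These functions are convex and nonnegative, and $\varphi+\psi=\Phi-\Phi^*$. Hence they all vanish on $\cX$. If $h=0$, then $\psi=0$. Every $z\in\cX$ minimizes $\varphi$, so under A5 we have $\nabla\varphi(z)=0$ and
\begin{equation}\label{upper}
\varphi(z+u)\le\frac\ell2\|u\|^2\qquad\text{for } z\in\cX,\ \|u\|\le r.
\end{equation}

The first lemma extends \eqref{upper} to components evaluated at different points, with no loss depending on $N$.
\begin{lemma}\label{lem:path}
Assume A1, A2 and A5. Let $z\in\cX$, and let $(u_j)_{j\in J}$ be finitely many vectors with $\sum_{j\in J}\|u_j\|\le r$. Then, for any subsets $J_1,\dots,J_N$ of $J$,
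$$\sum_{n=1}^N\varphi_n\Big(z+\sum_{j\in J_n}u_j\Big)\le\frac\ell2\Big(\sum_{j\in J}\|u_j\|\Big)^2.$$
\end{lemma}

For a sequence generated by \eqref{gk}--\eqref{xk}, put $d_k=d(x_k,\cX)$ and $\delta_k=x_{k+1}-x_k$, so that $\delta_j=0$ for $j<0$. We measure the last $\tau$ steps by
$$m_k=\sum_{i=1}^\tau\|\delta_{k-i}\|,\qquad
\Delta_k=\sum_{i=1}^\tau\|\delta_{k-i}\|^2,\qquad
P_k=\sum_{i=1}^\tau(\tau+1-i)\|\delta_{k-i}\|^2.$$
These quantities vanish for $k=0$ and satisfy
\begin{equation}\label{memory}
m_k^2\le\tau\Delta_k,\qquad P_k\le\tau\Delta_k,\qquad P_{k+1}-P_k=\tau\|\delta_k\|^2-\Delta_k.
\end{equation}
The role of the function value error is played by its delayed version
$$G_k=\psi(x_k)+\sum_{n=1}^N\varphi_n(x_{k-\tau_k^n})\ge0.$$
The second lemma shows that one step makes progress proportional to $G_k$, and that $G_k$ controls $d_k^2$, in both cases up to terms in the step lengths.

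\begin{lemma}\label{lem:step}
Assume A1--A5, and let $\alpha>0$ and $k\ge0$.
\begin{itemize}
\item[(a)] If $\lambda\ge1$, $z\in\cX$ and $2(\|x_k-z\|+m_k)\le r$, then
\begin{align*}
\|x_{k+1}-z\|^2+2\alpha\lambda\psi(x_{k+1})\le{}&\|x_k-z\|^2+2\alpha\lambda\psi(x_k)-2\alpha G_k\\
&-(2\lambda-1)\|\delta_k\|^2+\alpha\ell\big(\lambda\|\delta_k\|+m_k\big)^2.
\end{align*}
\item[(b)] If $c>0$, $d_k\le r$ and $cm_k\le r$, then
$$\frac{c}{1+c}\,\beta d_k^2\le2G_k+c\ell m_k^2.$$
\end{itemize}
\end{lemma}

We can now state the main theorem. Its condition on $r$ is automatic when $r=\infty$.

\begin{theorem}\label{thm:main}
Assume A1--A5. Let $\eta=\ell/\beta$ and $\omega\in(0,1]$, and take
$$\alpha=\frac1{\ell\,((2+\omega)\tau+1)}.$$
Suppose that $r\ge4R/\sqrt\omega$, where $R\ge0$ is defined by
$$R^2\triangleq d^2(x_0,\cX)+\frac2\ell\psi(x_0)\ \le\ d^2(x_0,\cX)+\frac2\ell(\Phi(x_0)-\Phi^*).$$
Then the Lyapunov function
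$$\Psi_k\triangleq d^2(x_k,\cX)+2\alpha\big((1+\omega)\tau+1\big)\psi(x_k)+(1+\omega)P_k$$
satisfies, for all $k\ge0$,
\begin{equation}\label{result1}
\Psi_{k+1}\le\rho\,\Psi_k,\qquad
\rho\triangleq1-\frac1{\big((2+\omega+\omega^{-1})\tau+1\big)(\eta+1)}.
\end{equation}
Moreover, $x_k$ converges to a point $x_\infty\in\cX$, and
\begin{equation}\label{result2}
\Phi(x_k)-\Phi^*\le\ell R^2\rho^k,\qquad
d^2(x_k,\cX)\le R^2\rho^k,\qquad
\|x_k-x_\infty\|^2\le4R^2\rho^k.
\end{equation}
In particular, if $\alpha=1/(\ell(3\tau+1))$ and $r\ge4R$, these bounds hold with
\begin{equation}\label{result3}
\rho=1-\frac1{(4\tau+1)(\eta+1)}.
\end{equation}
\end{theorem}

If the sum $F$ is smooth, the numerical constant can be improved. The component constants $L_n$ still do not enter.

\begin{theorem}\label{thm:smooth}
Assume A1--A4 with $r=\infty$, and let $\nabla F$ be $L_F$-Lipschitz with $L_F>0$. If $\alpha=1/(L_F(2\tau+1))$, then for all $k\ge0$,
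$$\Phi(x_k)-\Phi^*+\frac{L_F}2d_k^2\le
\left(1-\frac1{(2\tau+1)(L_F/\beta+1)}\right)^k
\left(\Phi(x_0)-\Phi^*+\frac{L_F}2d_0^2\right).$$
\end{theorem}

For the lower bound we take $h=0$ and $f_n=F/N$. An oracle returns the value and one subgradient of $F$ at each query point. A \emph{$\tau$-delayed method} is any deterministic rule that starts from a fixed $x_0$ and forms $x_{j+1}$ from the oracle answers at $x_0,\dots,x_{\max\{j-\tau,0\}}$. The rule may depend on $\ell$, $\beta$ and $\tau$. The PIAG method with $\tau_k^n\equiv\tau$ is one such rule.

\begin{theorem}\label{thm:lower}
Let $0<\beta<\ell$, $\tau\ge0$, $k\ge1$ and $d\ge2k+1$. For every $\tau$-delayed method on $\RR^d$ there are a convex function $F$ satisfying A4 and A5 with $h=0$ and $r=\infty$, and an oracle for $F$, such that $d(x_0,\cX)=1$ and
$$d^2(x_k,\cX)\ge\left(1-\frac\beta\ell\right)^{\lceil k/(\tau+1)\rceil}.$$
\end{theorem}

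The last result is a converse to Theorem \ref{thm:main}.

\begin{theorem}\label{thm:nec}
Assume A1 and A2 with $h=0$, and fix $\tau\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] A4 and A5 hold with $r=\infty$ for some $\beta,\ell>0$.
\item[(ii)] There are $\alpha>0$, $C>0$ and $q\in(0,1)$ such that every PIAG sequence with step-size $\alpha$ and delays at most $\tau$ converges to a point $x_\infty\in\cX$ and satisfies $\|x_k-x_\infty\|\le Cq^kd(x_0,\cX)$ for all $k\ge0$.
\end{itemize}
\end{theorem}

We make four remarks on these results.
\begin{itemize}
\item \emph{Step-sizes.} The step-size in Theorem \ref{thm:main} does not involve $\beta$. Since A5 remains true when $\ell$ is increased, for $r=\infty$ the theorem gives linear convergence for every $0<\alpha<1/(\ell(2\tau+1))$.

\item \emph{Smooth problems.} Under the hypotheses of \cite{Zhang17} with $\beta\le L$, the factor in Theorem \ref{thm:smooth} is never larger than \eqref{old}, because $2(2\tau+1)\le(\tau+1)(\tau+2)$. Theorem \ref{thm:smooth} also gives the step-size and the complexity of \cite{FJ23} with $L_F$ in place of $L$. For cyclic updates, where $\tau=N-1$, it follows that PIAG needs $O(N(L_F/\beta+1)\ln(1/\epsilon))$ component gradients, which is the standard bound for FBS. For $L_F\ge\beta$, the earlier bounds are larger by at least a factor of order $L/L_F$, and this ratio can equal $N$.

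\item \emph{Optimality.} Let $h=0$ and $\eta>1$, and ask for $d_k^2\le\epsilon d_0^2$. By \eqref{result3}, PIAG achieves this once $k\ge(4\tau+1)(\eta+1)\ln(1/\epsilon)$. By Theorem \ref{thm:lower} and the inequality $-\ln(1-1/\eta)\le1/(\eta-1)$, any dimension-free guarantee for a $\tau$-delayed method requires
$$k\ge(\tau+1)\big((\eta-1)\ln(1/\epsilon)-1\big).$$
The leading terms differ by the factor $(4\tau+1)/(\tau+1)<4$. We do not determine the best constant for PIAG when $\tau\ge1$. The hard function is nonsmooth, so Theorem \ref{thm:lower} makes no claim about the smaller class of Theorem \ref{thm:smooth}.

\item \emph{Local hypotheses.} Suppose that $\cX$ is bounded and that A4 and A5 hold for some $r>0$, however small. They then hold for any finite $r'>r$: A4 with constant $\beta r/r'$ by convexity, and A5 with a larger $\ell$ because $\varphi$ is bounded on bounded sets. Increasing $\ell$ does not increase $R$. Hence, from every $x_0\in\dom h$, PIAG converges linearly for all sufficiently small step-sizes.
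\end{itemize}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:path}}
We may discard the indices with $u_j=0$; if none remains, both sides vanish. Put $t=\sum_{j\in J}\|u_j\|$, $\theta_j=\|u_j\|/t$ and $w_j=z+u_j/\theta_j$. Then $\sum_j\theta_j=1$ and $\|w_j-z\|=t\le r$. For each $n$,
$$z+\sum_{j\in J_n}u_j=\sum_{j\in J_n}\theta_jw_j+\Big(1-\sum_{j\in J_n}\theta_j\Big)z.$$
Since $\varphi_n$ is convex, nonnegative and zero at $z$,
$$\varphi_n\Big(z+\sum_{j\in J_n}u_j\Big)\le\sum_{j\in J_n}\theta_j\varphi_n(w_j)\le\sum_{j\in J}\theta_j\varphi_n(w_j).$$
The points and weights in the last sum do not depend on $n$. Summing over $n$ therefore gives the bound $\sum_j\theta_j\varphi(w_j)$, which is at most $\ell t^2/2$ by \eqref{upper}. \qed

\subsection{Proof of Lemma \ref{lem:step}}
Write $y_n=x_{k-\tau_k^n}$ and $S=\sum_n\varphi_n(y_n)$, so that $G_k=S+\psi(x_k)$. By A3, each $x_k-y_n$ is the sum of a subfamily of $\delta_{k-\tau},\dots,\delta_{k-1}$.

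\textbf{Part (a).} Let $\xi_n=g_k^n-p_n\in\partial\varphi_n(y_n)$ and $\xi=\sum_n\xi_n=g_k-p$. We claim that
\begin{equation}\label{test}
\langle\xi,x_k-z-v\rangle\ge S-\frac\ell2(\|v\|+m_k)^2\qquad\text{for all }v\in\RR^d.
\end{equation}
For $m_k=0$ and $v=\xi/\ell$ this is the inequality used in \cite[Theorem 2.6]{GTD22}.

The subgradient inequality gives
$$\varphi_n(z+v+y_n-x_k)\ge\varphi_n(y_n)+\langle\xi_n,z+v-x_k\rangle.$$
Sum over $n$ and apply Lemma \ref{lem:path} to the vectors $v,-\delta_{k-\tau},\dots,-\delta_{k-1}$. This proves \eqref{test} whenever $\|v\|+m_k\le r$, which settles the case $r=\infty$.

Now let $r<\infty$. If $\xi=0$, then \eqref{test} for $v=0$ implies \eqref{test} for all $v$. If $\xi\ne0$, the choice $v=(r-m_k)\xi/\|\xi\|$ and $S\ge0$ yield
$$\frac r2\|\xi\|\le\big(r-m_k-\|x_k-z\|\big)\|\xi\|\le\frac\ell2r^2,$$
so $\|\xi\|\le\ell r$. The function $v\mapsto\frac\ell2(\|v\|+m_k)^2-\langle\xi,v\rangle$ attains its minimum over $\RR^d$ at
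$$v^*=\max\{\|\xi\|/\ell-m_k,0\}\,\frac{\xi}{\|\xi\|},$$
and $\|v^*\|+m_k=\max\{\|\xi\|/\ell,m_k\}\le r$. Thus \eqref{test} holds at $v^*$, and therefore at every $v$.

Next, the optimality condition for \eqref{xk} says that $\zeta\triangleq-\delta_k/\alpha-\xi$ belongs to $\partial\psi(x_{k+1})$. Hence
$$\langle\zeta,x_{k+1}-z\rangle\ge\psi(x_{k+1}),\qquad
\langle\zeta,\delta_k\rangle\ge\psi(x_{k+1})-\psi(x_k).$$
Adding $\lambda-1$ times the second inequality to the first gives
$$\langle\zeta,x_k-z+\lambda\delta_k\rangle\ge\lambda\psi(x_{k+1})-(\lambda-1)\psi(x_k).$$
We add \eqref{test} with $v=-\lambda\delta_k$ and use $\xi+\zeta=-\delta_k/\alpha$ to get
$$-\frac1\alpha\langle\delta_k,x_k-z+\lambda\delta_k\rangle\ge
G_k+\lambda\big(\psi(x_{k+1})-\psi(x_k)\big)-\frac\ell2\big(\lambda\|\delta_k\|+m_k\big)^2.$$
Part (a) follows on multiplying by $2\alpha$, because
$$2\langle\delta_k,x_k-z+\lambda\delta_k\rangle=\|x_{k+1}-z\|^2-\|x_k-z\|^2+(2\lambda-1)\|\delta_k\|^2.$$

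\textbf{Part (b).} Let $z$ be the projection of $x_k$ onto the closed convex set $\cX$. Put $\sigma=c/(1+c)$ and $w=z+\sigma(x_k-z)$. The point $z$ is also the projection of $w$, so $d(w,\cX)=\sigma d_k\le r$. Since $(1-\sigma)c=\sigma$, we have for every $n$
$$w=\sigma y_n+(1-\sigma)\big(z+c(x_k-y_n)\big).$$
Convexity of each $\varphi_n$, and Lemma \ref{lem:path} for the vectors $c\delta_{k-\tau},\dots,c\delta_{k-1}$, give
$$\varphi(w)\le\sigma S+(1-\sigma)\frac\ell2c^2m_k^2=\sigma\Big(S+\frac{c\ell}2m_k^2\Big).$$
Convexity also gives $\psi(w)\le\sigma\psi(x_k)$. Applying A4 at $w$, we obtain
$$\frac\beta2\sigma^2d_k^2\le\varphi(w)+\psi(w)\le\sigma\Big(G_k+\frac{c\ell}2m_k^2\Big).$$
Division by $\sigma/2$ proves (b). \qed

\subsection{Proof of Theorem \ref{thm:main}}
The form of $\Psi_k$ draws on earlier work. Adding a function value term to the squared distance follows \cite{Zhang17}, giving it a weight of order $\alpha\tau$ follows \cite{FJ23}, and the memory term $P_k$ is standard, see for example \cite{ZDGP21}. Here the function value term contains only $\psi$, since no descent inequality is available for $\varphi$.

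Set
$$M=(2+\omega)\tau+1=\frac1{\alpha\ell},\qquad
\lambda=M-\tau=(1+\omega)\tau+1,\qquad K=M+\frac\tau\omega,$$
so that $\rho=1-1/(K(\eta+1))$. For $z\in\cX$ define
$$V_k(z)=\|x_k-z\|^2+2\alpha\lambda\psi(x_k),\qquad \Psi_k(z)=V_k(z)+(1+\omega)P_k.$$
Both are minimized over $\cX$ at the projection $z_k$ of $x_k$. Write $V_k=V_k(z_k)$, and note that $\Psi_k=\Psi_k(z_k)$. As $\alpha\lambda\le1/\ell$, we have $\Psi_0=V_0\le R^2$.

\textbf{Step 1: one iteration.} By the Cauchy--Schwarz inequality,
$$\big(\lambda\|\delta_k\|+m_k\big)^2\le(\lambda+\tau)\big(\lambda\|\delta_k\|^2+\Delta_k\big).$$
Since $\alpha\ell(\lambda+\tau)=1$, Lemma \ref{lem:step}(a) gives
\begin{equation}\label{V}
V_{k+1}(z)\le V_k(z)-2\alpha G_k-(1+\omega)\tau\|\delta_k\|^2+\Delta_k,
\end{equation}
provided that $2(\|x_k-z\|+m_k)\le r$. This proviso holds if $\|x_k-z\|\le R$ and $m_k\le R/\sqrt\omega$.

\textbf{Step 2: the iterates stay in the required region.} We show by induction that
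\begin{equation}\label{stay}
d_k\le R\quad\text{and}\quad m_k\le R/\sqrt\omega\qquad\text{for all }k\ge0.
\end{equation}
This is clear for $k=0$. Suppose that it holds for the indices $j=0,\dots,k$. Then \eqref{V} is valid at each such $j$ with $z=z_j$. Sum these inequalities, using $V_{j+1}\le V_{j+1}(z_j)$, $G_j\ge0$ and $\sum_{j=0}^k\Delta_j\le\tau\sum_{j=0}^k\|\delta_j\|^2$. The result is
$$V_{k+1}+\omega\tau\sum_{j=0}^k\|\delta_j\|^2\le V_0\le R^2.$$
Hence $d_{k+1}\le R$ and $m_{k+1}^2\le\tau\Delta_{k+1}\le R^2/\omega$, which proves \eqref{stay}.

Put $E_k=2\alpha G_k+\omega\Delta_k$. From \eqref{V} and the identity in \eqref{memory} we now obtain
\begin{equation}\label{decrease}
\Psi_{k+1}(z)\le\Psi_k(z)-E_k\qquad\text{for all }z\in\cX\text{ with }\|x_k-z\|\le R.
\end{equation}
Taking $z=z_k$ shows that $\Psi_{k+1}\le\Psi_k-E_k$.

\textbf{Step 3: $E_k$ is at least a fixed fraction of $\Psi_k$.} We first prove
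\begin{equation}\label{dist}
d_k^2\le K\eta E_k.
\end{equation}
If $\tau=0$, then $K=1$ and $E_k=\frac2\ell(\Phi(x_k)-\Phi^*)$, so \eqref{dist} is A4. If $\tau\ge1$, take $c=\omega M/\tau$. Then $c\le4\omega$, so $cm_k\le4\sqrt\omega R\le r$ and Lemma \ref{lem:step}(b) applies. Multiplying it by $\alpha$ gives \eqref{dist}, because
$$\frac{c}{1+c}\,\alpha\beta=\frac MK\alpha\beta=\frac1{K\eta},\qquad
\alpha c\ell m_k^2=\frac\omega\tau m_k^2\le\omega\Delta_k.$$
For the other two terms of $\Psi_k$ we use $\lambda\le K$, $\psi(x_k)\le G_k$, $P_k\le\tau\Delta_k$ and $(1+\omega)\tau\le K\omega$. They give
$$2\alpha\lambda\psi(x_k)+(1+\omega)P_k\le KE_k.$$
Therefore $\Psi_k\le K(\eta+1)E_k$, and \eqref{result1} follows. In particular $\Psi_k\le R^2\rho^k$.

\textbf{Step 4: the error bounds.} Clearly $d_k^2\le\Psi_k$. By \eqref{upper} and $2\alpha\lambda\ell=2\lambda/M\ge1$,
$$\Phi(x_k)-\Phi^*=\varphi(x_k)+\psi(x_k)\le\frac\ell2d_k^2+\psi(x_k)\le\ell\Psi_k.$$
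Finally, fix $k$. Induction on $j\ge k$, using \eqref{decrease} with the fixed point $z=z_k$, shows that
$$\|x_j-z_k\|^2\le\Psi_j(z_k)\le\Psi_k\le R^2.$$
Thus $\|x_j-x_k\|\le2\sqrt{\Psi_k}$ for all $j\ge k$. The sequence is Cauchy, its limit lies in $\cX$ because $d_k\to0$, and $\|x_k-x_\infty\|^2\le4\Psi_k$. This proves \eqref{result2}. The choice $\omega=1$ gives \eqref{result3}. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}
Part 1 bounds the error caused by the delays in terms of $L_F$. Part 2 combines the two resulting inequalities in the manner of \cite{FJ23}.

\textbf{Part 1.} Each $f_n$ is differentiable, because $\sum_n\partial f_n(x)=\{\nabla F(x)\}$. Fix $k$ and put $t_n=k-\tau_k^n$. For $k-\tau\le j\le k$ define
$$F_j=\sum_{n:\,t_n\le j}f_n,\qquad \gamma_j=\sum_{n:\,t_n\le j}\nabla f_n(x_{t_n}).$$
Thus $F_k=F$ and $\gamma_k=g_k$. Both $F_j$ and $F-F_j$ are convex, so
$$0\le F_j(y)-F_j(x)-\langle\nabla F_j(x),y-x\rangle\le\frac{L_F}2\|y-x\|^2\qquad\text{for all }x,y.$$
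By \cite[Theorem 2.1.5]{Nesterov04}, this two-sided bound implies that $\nabla F_j$ is $L_F$-Lipschitz. Telescoping each component from $t_n$ to $j$ and exchanging the sums, we find
$$\nabla F_j(x_j)-\gamma_j=\sum_{i=k-\tau}^{j-1}\big(\nabla F_i(x_{i+1})-\nabla F_i(x_i)\big).$$
Consequently
\begin{equation}\label{Bj}
F_j(x_{j+1})-F_j(x_j)-\langle\gamma_j,\delta_j\rangle\le\frac{L_F}2\|\delta_j\|^2+L_F\|\delta_j\|\sum_{i=k-\tau}^{j-1}\|\delta_i\|.
\end{equation}
Summing over $j=k-\tau,\dots,k$ gives
$$\sum_{n=1}^N\Big(f_n(x_{k+1})-f_n(x_{t_n})-\langle\nabla f_n(x_{t_n}),x_{k+1}-x_{t_n}\rangle\Big)\le\frac{L_F}2\big(\|\delta_k\|+m_k\big)^2.$$
By convexity of the $f_n$, it follows that for every $x$,
\begin{equation}\label{Fineq}
F(x_{k+1})\le F(x)+\langle g_k,x_{k+1}-x\rangle+\frac{L_F}2\big(\|\delta_k\|+m_k\big)^2.
\end{equation}

\textbf{Part 2.} The optimality condition for \eqref{xk} gives
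\begin{equation}\label{hineq}
h(x_{k+1})\le h(x)-\langle g_k+\delta_k/\alpha,\,x_{k+1}-x\rangle.
\end{equation}
Let $M=2\tau+1=1/(\alpha L_F)$, $D_k=2\alpha(\Phi(x_k)-\Phi^*)$ and $s=\|\delta_k\|$. Adding \eqref{Fineq} and \eqref{hineq}, with $x$ the projection of $x_k$ onto $\cX$, yields
$$D_{k+1}+d_{k+1}^2\le d_k^2-s^2+\frac{(s+m_k)^2}M.$$
Adding \eqref{Bj} for $j=k$ and \eqref{hineq} for $x=x_k$ yields
$$D_{k+1}\le D_k-2s^2+\frac{s^2+2sm_k}M.$$
Add $2\tau$ times the second inequality to the first, and write $U_k=d_k^2+MD_k$. Since $2sm_k\le\tau s^2+\Delta_k$ and $m_k^2/M\le\Delta_k/2$, we get
$$U_{k+1}\le U_k-D_k-4\tau s^2+2sm_k+\frac{m_k^2}M\le U_k-D_k-3\tau s^2+\frac32\Delta_k.$$
By \eqref{memory}, this means that
$$U_{k+1}+3P_{k+1}\le U_k+3P_k-\Big(D_k+\frac32\Delta_k\Big).$$
A4 gives $d_k^2\le M(L_F/\beta)D_k$, and \eqref{memory} gives $3P_k\le\frac32M\Delta_k$. Hence
$$U_k+3P_k\le M(L_F/\beta+1)\Big(D_k+\frac32\Delta_k\Big),$$
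and $U_k+3P_k$ contracts by the stated factor. The theorem follows because $P_0=0$ and $\frac{L_F}2U_k=\Phi(x_k)-\Phi^*+\frac{L_F}2d_k^2$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use a resisting oracle \cite{NY83} which, as in \cite{ASS20}, reveals one direction every $\tau+1$ iterations. The hard function modifies the squared maximum norm of \cite{GTD22} so that it has the prescribed lower growth.

By translation, assume that $x_0=0$. Let $T=\lceil k/(\tau+1)\rceil$ and $\theta=1-\beta/\ell$. Define positive numbers $c_0,\dots,c_T$ by $c_j^2=(1-\theta)\theta^j$ for $j<T$ and $c_T^2=\theta^T$. Then $\sum_{l=j}^Tc_l^2=\theta^j$, and hence
\begin{equation}\label{tie}
\ell c_j^2=\beta\sum_{l=j}^Tc_l^2\qquad(0\le j<T).
\end{equation}
Let $e_0,\dots,e_T$ be orthonormal vectors, to be chosen below. Put $x^*=\sum_jc_je_j$, so that $\|x^*\|=1$, and let $\Pi_j$ be the orthogonal projection onto $\{e_j,\dots,e_T\}^\perp$. Define $F=\max_{0\le j\le T}Q_j$, where
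$$Q_j(x)=\frac\beta2\|\Pi_j(x-x^*)\|^2+\frac\ell2\langle e_j,x-x^*\rangle^2\quad(j<T),\qquad
Q_T(x)=\frac\beta2\|x-x^*\|^2.$$
The function $F$ is convex, and $\frac\beta2\|x-x^*\|^2\le F(x)\le\frac\ell2\|x-x^*\|^2$. So $\cX=\{x^*\}$, and A4 and A5 hold with $r=\infty$. At a point $x$, the oracle returns $F(x)$ and $\nabla Q_j(x)$, where $j$ is the smallest index attaining the maximum.

We claim that if $i<T$ and $x$ is orthogonal to $e_i,\dots,e_T$, then the answer at $x$ is determined by $x$ and $e_0,\dots,e_i$. Indeed, for $i\le j<T$, \eqref{tie} gives
$$Q_j(x)=\frac\beta2\|x-x^*\|^2-\frac\beta2\sum_{l=j}^Tc_l^2+\frac\ell2c_j^2=Q_T(x).$$
So the smallest maximizing index is at most $i$. For $j\le i$, the value and gradient of $Q_j$ at $x$ are determined by $e_j$ and by
$$\Pi_j(x-x^*)=x-\sum_{l=j}^{i-1}\langle e_l,x\rangle e_l-\sum_{l=0}^{j-1}c_le_l,\qquad
\langle e_j,x-x^*\rangle=\langle e_j,x\rangle-c_j.$$
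These expressions do not involve $e_{i+1},\dots,e_T$, which proves the claim.

For $0\le j\le k$, say that $x_j$ belongs to stage $\lceil j/(\tau+1)\rceil$. Stage $0$ consists of $x_0$, and the iterates of stage $i\ge1$ depend only on the answers at stages less than $i$. For $i=0,\dots,T$ in turn, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to all iterates of stages $0,\dots,i$. There are at most $T+k\le2k<d$ nontrivial constraints, so this is possible. For $i<T$, the claim shows that the answers at stage $i$ are then fixed and are unaffected by the later choices. They determine the iterates of stage $i+1$, so the construction can continue, and it produces the actual run of the method on $F$.

The point $x_k$ is orthogonal to $e_T$. Therefore $\|x_k-x^*\|^2\ge c_T^2=\theta^T$. \qed

\subsection{Proof of Theorem \ref{thm:nec}}
When $h=0$ we have $R=d(x_0,\cX)$. So Theorem \ref{thm:main} shows that (i) implies (ii), with $C=2$ and $q=\sqrt\rho$.

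Now assume (ii). We use only sequences with zero delays, that is, $x_{k+1}=x_k-\alpha g_k$ with $g_k\in\partial F(x_k)$. Starting from any $x_0=x$, we have
$$\alpha\|g_0\|\le\|x_0-x_\infty\|+\|x_1-x_\infty\|\le2Cd(x,\cX).$$
By convexity,
$$0\le F(x)-\Phi^*\le\|g_0\|\,d(x,\cX)\le\frac\ell2d^2(x,\cX),\qquad\ell\triangleq\frac{4C}\alpha.$$
Thus $F$ is differentiable with zero gradient at each point of $\cX$, and A5 holds with $r=\infty$.

To prove A4, take $x\notin\cX$ with projection $z$, and put $\gamma=F(x)-\Phi^*>0$. Run the method from $x_0=(x+z)/2$, and set $t_k=\|x_k-x_0\|+\sqrt{\gamma/\ell}$. For any $v$ with $\|v\|=t_k$, the point $x_k+v$ is the midpoint of $x$ and $z+2(x_k-x_0+v)$. The subgradient inequality, convexity and A5 give
$$\langle g_k,v\rangle\le F(x_k+v)-\Phi^*\le\frac\gamma2+\ell\|x_k-x_0+v\|^2\le5\ell t_k^2.$$
Hence $\|g_k\|\le5\ell t_k$, and so $t_{k+1}\le(1+5\alpha\ell)t_k=(1+20C)t_k$.

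Choose an integer $k_0\ge0$, independent of $x$, with $Cq^{k_0}\le1/2$. Since $d(x_0,\cX)=d(x,\cX)/2$, statement (ii) gives $d(x_{k_0},\cX)\le d(x,\cX)/4$. It follows that
$$\frac14d(x,\cX)\le\|x_{k_0}-x_0\|\le t_{k_0}\le(1+20C)^{k_0}\sqrt{\gamma/\ell}.$$
This is A4 with $r=\infty$ and $\beta=\ell/\big(8(1+20C)^{2k_0}\big)$. \qed

\end{document}
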